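# Approximating Minimum-Power Edge-Multi-Covers One Star at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a graph with nonnegative edge costs, each node pays for its most expensive edge, and the total paid is the *power* of the graph. The *Min-Power Edge-Multi-Cover* problem (MPEMC) asks for a least-power subgraph of a simple undirected $n$-node graph in which each node $v$ has degree at least a given $r(v)$. Kortsarz, Mirrokni, Nutov and Tsanko proved that MPEMC admits an $O(\log n)$-approximation algorithm. We give a short, self-contained proof of their theorem. The algorithm repeats one greedy step, and the analysis consists of one count and one charging argument. A few more lines show that the same algorithm has ratio $4H(r_{\max})$, where $r_{\max}$ is the largest requirement and $H$ is the harmonic function. The contribution is the simplicity of the proof; the best known ratio, due to Belgi and Nutov, is 2.

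## 1 Introduction

### 1.1 Motivation

A wireless station that can reach its most distant neighbor reaches the closer ones at no extra expense. The energy used by a network is therefore a sum of maxima, one per station. A basic way to protect such a network against failures is to give each station a prescribed number of neighbors.

This resembles set multicover, where the greedy algorithm gives a logarithmic ratio with very little work. The obstacle is that a link is paid for at both ends, so serving a station may also raise that station's own power. We show that a suitable price for stars removes this obstacle.

### 1.2 Notation and basic definitions

Throughout, $\mathcal G=(V,\mathcal E)$ is a simple undirected graph with rational edge costs $c(e)\ge 0$, and $n=|V|$, $m=|\mathcal E|$. For $I\subseteq\mathcal E$, let $d_I(v)$ be the number of edges of $I$ at $v$, and let $p_I(v)$ be their largest cost, or $0$ if there are none. The *power* of $I$ is $p(I)=\sum_{v\in V}p_I(v)$.

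A *star* is a nonempty set $S$ of edges with a designated common end, its *center*. The other $|S|$ ends are its *leaves*. We write an edge of a star as $uv$, with the center $u$ first. Let $H(j)=\sum_{i=1}^{j}1/i$.

### 1.3 Problem Formulation

An edge set $I$ is an *$r$-edge cover* if $d_I(v)\ge r(v)$ at all nodes $v$.

**Min-Power Edge-Multi-Cover (MPEMC):**
*Instance:* A graph $\mathcal G$ with costs $c$ as above, and an integer $r(v)\ge0$ for each node $v$.
*Objective:* Minimize $p(I)$ over all $r$-edge covers $I\subseteq\mathcal E$.

We assume $r(v)\le d_{\mathcal E}(v)$ for all $v$, since otherwise no cover exists. The minimum power is denoted $\mathsf{opt}$. Put $r(V)=\sum_v r(v)$ and $r_{\max}=\max_v r(v)$. Since $\mathcal G$ is simple, $r_{\max}<n$ and $r(V)<n^2$; the proof in [8] uses this bound on the total requirement too.

### 1.4 Previous work

**Previous results on MPEMC:** Hajiaghayi, Kortsarz, Mirrokni and Nutov [5] obtained ratio $O(\log^4 n)$, and showed that the problem is a key step in approximating min-power $k$-connected subgraphs. The theorem we reprove came next.

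**Theorem 1.1 ([8])** *Undirected MPEMC can be approximated within $O(\log n)$ in polynomial time.*

Cohen and Nutov [4] improved the ratio to $O(\log r_{\max})$. Nutov, Huri and Kortsarz [11] gave a logarithmic ratio for edges whose two ends have different costs. Recently, Belgi and Nutov [2] achieved ratio 2 for MPEMC, and showed that no smaller constant is possible under the Unique Games Conjecture.

**Previous proofs of Theorem 1.1:** The proof in [8] reduces the problem to a bipartite one and guesses $\mathsf{opt}$ by binary search. In each round it discards the "dangerous" edges, those that are expensive relative to the residual requirement they serve. It then calls an algorithm for maximum coverage under a budget and group constraints, for which it cites [1]. The proofs in [4] and in the arXiv version of [11] refine this scheme and also call a budgeted coverage algorithm.

The two algorithms in [2] take other routes. The 2-approximation runs rounds of price updates, bounds the mean shortage under a product distribution, fixes the powers by conditional expectations, and repairs the result. The second algorithm rounds a linear program, and then also derandomizes and repairs.

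### 1.5 Our Contribution

We analyze the greedy algorithm stated at the start of Section 2. Since $H(r(V))\le 1+2\ln n$, the following statement implies Theorem 1.1.

**Theorem 1.2** *On simple undirected graphs with nonnegative costs, the greedy algorithm runs in polynomial time and returns an $r$-edge cover of power at most $4H(r(V))\cdot\mathsf{opt}$.*

The proof relies on no outside result. It needs no bipartite reduction, guess of $\mathsf{opt}$, coverage subroutine, linear program or probabilistic estimate. With no change to the algorithm, we also recover the bound of [4].

**Theorem 1.3** *Under the same assumptions, the returned cover has power at most $4H(r_{\max})\cdot\mathsf{opt}$.*

Section 2 contains the whole proof of Theorem 1.2. Section 3, which is not needed for Theorem 1.1, proves Theorem 1.3.

### 1.6 Which star to add: some examples

The two most obvious greedy rules fail. In the examples below, suppliers have requirement 0, and a rule chooses among stars whose leaves are clients that still need edges.

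The first rule counts only the center's power and minimizes $\max_{e\in S}c(e)/|S|$. Take $N\ge2$ clients of requirement 1. Join each to a private supplier at cost 1, and to one common supplier at cost $N-1$. The rule buys the full star at the common supplier, of power $N^2-1$, whereas $\mathsf{opt}\le 2N$.

The second rule counts the leaves in full and minimizes $p(S)/|S|$. Take $N$ clients of requirement $N$. Join each to $N$ private suppliers at cost 1, and to $N$ common suppliers at cost 2. A private edge scores 2, and every star at a common supplier scores more. The rule ends with power $N^2+N$, whereas $\mathsf{opt}\le 4N$.

### 1.7 Techniques used

A center uses its power for all the edges of its star. A leaf can use its power for all the edges it still needs. Accordingly, we divide the cost of an edge by the smaller of these two numbers. The center's power is then charged to the requirement met *now*, and a leaf's power to its own requirement, met *now or later*. To our knowledge, this price and the charging of the leaves are new.

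The other ingredients are borrowed. Comparing the cost of an edge with the residual requirement of its end is the dangerous-edge idea of [8], and the set $D$ in the proof of Lemma 2.1 adapts their count of the requirement lost to such edges. Harmonic charging, including the form used in Section 3, comes from the analysis of greedy set cover by Johnson [7], Lovász [10] and Chvátal [3]. Greedy selection of stars was used by Hochbaum [6] for facility location, and by Kortsarz, Nutov and Shalom [9] for requirements in $\{0,1\}$.

## 2 Proof of Theorem 1.2

For an edge set $I$, define the residual requirements and their total by
$$r_I(v)=\max\{r(v)-d_I(v),0\},\qquad R_I=\sum_{v\in V}r_I(v).$$
A star $S\subseteq\mathcal E-I$ is *useful* if $r_I(v)\ge1$ for each of its leaves $v$. Adding it to $I$ lowers $R_I$ by at least $|S|$. Its *price* is
$$\max_{uv\in S}\ \frac{c(uv)}{\min\{|S|,\ r_I(v)\}}.\tag{1}$$
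The greedy algorithm starts with $I=\emptyset$.

> **While** $R_I>0$ **do**
> &emsp;Add to $I$ a useful star of minimum price.
> **End While**

A node $v$ with $r_I(v)\ge1$ has an edge outside $I$, and this edge is a useful star with leaf $v$. So the algorithm never gets stuck, and it returns an $r$-edge cover after at most $m$ iterations.

Each iteration takes polynomial time. For a given center $u$ and size $s$, a useful star of least price, if one exists, consists of the $s$ edges $uv\notin I$ with $r_I(v)\ge1$ that have the smallest values of $c(uv)/\min\{s,r_I(v)\}$. There are at most $2m$ pairs $(u,s)$ to try.

The ratio follows from two lemmas, in which $I$ denotes the edge set at the start of an iteration.

**Lemma 2.1** *Every iteration adds a star of price at most $2\,\mathsf{opt}/R_I$.*

**Lemma 2.2** *Let $a_1\ge a_2\ge\dots\ge a_{r(V)}\ge0$. If every iteration adds a star of price at most $a_{R_I}$, then the output has power at most $2\sum_{i=1}^{r(V)}a_i$.*

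Taking $a_i=2\,\mathsf{opt}/i$ gives Theorem 1.2. It remains to prove the lemmas.

**Proof of Lemma 2.1:** Let $\lambda$ be the minimum price of a useful star, and let $F$ be an optimal cover. Each node $v$ has at least $r_I(v)$ edges in $F-I$. Let $v$ mark exactly $r_I(v)$ of them; an edge may be marked by both its ends. Define
$$D=\{v\in V:\ \lambda\, r_I(v)\le p_F(v)\},$$
and for each node $u$ let $S_u$ be the set of edges $uv$ such that $v\notin D$ and $v$ marked $uv$. Counting the marks gives
$$R_I=\sum_{v\in D}r_I(v)+\sum_{u\in V}|S_u|.\tag{2}$$

A nonempty $S_u$ is a useful star with center $u$, so its price is at least $\lambda$. Hence some $uv\in S_u$ has $c(uv)\ge\lambda\min\{|S_u|,r_I(v)\}$. But $c(uv)\le p_F(v)<\lambda\, r_I(v)$, because $v\notin D$. Therefore
$$|S_u|<r_I(v)\qquad\text{and}\qquad \lambda|S_u|\le c(uv)\le p_F(u).\tag{3}$$
Multiplying (2) by $\lambda$, we get
$$\lambda R_I\le\sum_{v\in D}p_F(v)+\sum_{u\in V}p_F(u)\le2\,\mathsf{opt}.\qquad\square$$

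**Proof of Lemma 2.2:** Regard the requirement of $v$ as $r(v)$ *units* owned by $v$. Whenever $r_I(v)$ drops by $j$, declare $j$ more of these units *met*. Number all units $r(V),\dots,2,1$ in the order in which they are met, breaking ties arbitrarily, and give unit $i$ the *value* $a_i$.

Consider an iteration that adds a star $S$ of price $\lambda$. At its start the unmet units are $1,\dots,R_I$, so each has value at least $a_{R_I}\ge\lambda$. At least $|S|$ of them are met in this iteration, and each leaf $v$ owns $r_I(v)$ of them. By (1), every edge $uv\in S$ thus satisfies

(i) $c(uv)\le\lambda|S|\le$ the total value of the units met in this iteration;

(ii) $c(uv)\le\lambda\, r_I(v)\le$ the total value of the units owned by $v$.

In the output, the power of a non-isolated node $x$ is the cost of one edge at $x$, and that edge belongs to one of the added stars. If $x$ is the center of this star, charge its power to the units in (i). If $x$ is a leaf, charge it to the units in (ii). In either case $x$ need not charge any unit more than its value.

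A unit can be charged by only two nodes: its owner, and the center of the star added when it was met. So the total power is at most twice the total value. $\square$

## 3 Proof of Theorem 1.3

Put $k=r_{\max}$ and fix an optimal cover $F$. Take two copies of the list of numbers $p_F(x)/j$, for $x\in V$ and $1\le j\le k$. Sort all the entries as $a_1\ge\dots\ge a_{2nk}$. Their sum is $2H(k)\cdot\mathsf{opt}$, and $r(V)\le nk$. By Lemma 2.2, it suffices to show that in every iteration the minimum price $\lambda$ is at most $a_{R_I}$.

Let $D$ and $S_u$ be as in the proof of Lemma 2.1.

- For $v\in D$ we have $r_I(v)\le k$ and $\lambda\,r_I(v)\le p_F(v)$. So the entries $p_F(v)/j$ with $j\le r_I(v)$ in the first copy are at least $\lambda$.
- For nonempty $S_u$, (3) gives $|S_u|<k$ and $\lambda|S_u|\le p_F(u)$. So the entries $p_F(u)/j$ with $j\le|S_u|$ in the second copy are at least $\lambda$.

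By (2), we have found $R_I$ entries that are at least $\lambda$. Hence $a_{R_I}\ge\lambda$. $\square$
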